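# STOCHASTIC APPROXIMATION WITH A GROWING PIPE LINE: AN INTEGRAL TEST FOR THE DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pipe line stochastic approximation is studied for delays that grow with time. The regression function on $\mathbb R^L$ is continuous and has one zero, at which it admits a nonsingular linear approximation with an error of known order $1+\gamma$. The noise is additive and stationary, has partial sums of mean square $O(n)$, and obeys the central limit theorem. Suppose that the $n$th design point may depend only on about the first $(n\omega(n))^{1/(1+\gamma)}$ measurements, where $\omega$ is nondecreasing and of regular growth. Then one procedure can attain the optimal delay-free normal limit for all such problems if and only if $\omega$ is unbounded and passes an explicit integral test. The test is automatic for $L\le 2+2/\gamma$, and is a real restriction in higher dimensions.

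## 1. Introduction

This work determines how long the delays in a stochastic approximation pipe line may become before asymptotic accuracy is lost. An algorithm is constructed for delays that take up almost all of the elapsed time, and a matching impossibility theorem is proved.

Let $f:\mathbb R^L\to\mathbb R^L$ have the root $\theta$, with Jacobian $F$ there. At time $n$ the pipe line delivers the measurement

$$Y_n=f(x_n)+\xi_n. \tag{1.1}$$

It was started $r_n$ units earlier, when only $b_n=(n-r_n-1)^+$ measurements were available. The delays are nonrandom. A procedure is called *admissible* if the design point $x_n$ is a measurable function of $(U,Y_1,\dots,Y_{b_n})$ and the estimate $X_n$ is a measurable function of $(U,Y_1,\dots,Y_n)$. Here $U$ is auxiliary randomness independent of the noise.

Zhu and Yin [1] treated a constant delay $r$. Apart from truncations and a shift of indices, their algorithm is

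$$X_n=X_{n-1}+a_nY_n,\qquad x_n=X_{b_n}. \tag{1.2}$$

They assume a Liapunov function, mixing noise, stability of $I/2+F$, and the expansion $f(x)=F(x-\theta)+O(|x-\theta|^{1+\gamma})$ with $\gamma>0$. For gains $a_n\sim1/n$ they show that $\sqrt n(X_n-\theta)$ has the same normal limit as it has without delay.

Much has since been learned about longer delays. Under moment conditions on the delays, Duchi, Chaturapruek and Ré [2] obtained the optimal covariance

$$\Sigma_*=F^{-1}\bar S(F^{-1})'$$

of Polyak and Juditsky [3], where $\bar S$ is the asymptotic covariance of the noise. For strongly convex problems, a constant delay smaller than the horizon by logarithmic factors preserves the rate up to logarithms [4, 5]. Finite-time bounds are also known for arbitrary delays with a given number of processors [6] and for Markov noise [7]. Convergence under large unbounded delays is proved in [8, 9]. To my knowledge, none of these results gives the rate $n^{-1/2}$ when $r_n/n\to1$. Section 5 shows that (1.2) cannot do so for any nonrandom gains, even with averaging.

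The true boundary lies well inside that range. Put

$$\beta=1+\gamma,\qquad q=\frac{\beta L}{2\beta+L},\qquad \kappa=\frac{\log q}{\log\beta}<1, \tag{1.3}$$

and let $b_n\asymp(n\omega(n))^{1/\beta}$ with $\omega\ge1$ nondecreasing. If $\kappa>0$, suppose also that $\log\omega(t)/\log\log t$ has a limit in $[0,\infty]$. The main result (Corollary 4.4) states that some admissible procedure satisfies $\sqrt n(X_n-\theta)\Rightarrow N(0,\Sigma_*)$ for all problems obeying (A1) and (A2) below if and only if

$$\omega(t)\to\infty\quad\text{and}\quad\int_e^\infty\frac{\log\omega(t)}{t(\log t)^{1+\kappa}}\,dt=\infty. \tag{1.4}$$

The procedure uses $\gamma$ and a lower bound for $b_n$. It needs no Liapunov function, no stability of $F$, no mixing rate and no prescribed horizon.

The closest work on such limited feedback concerns designs with a prescribed horizon and a given number of stages. Tang, Banerjee and Michailidis [10] estimate a scalar root at rate $n^{-1/2}$ in two stages, and Belitser, Ghosal and van Zanten [11] locate a maximum by repeated zooming. Duchi, Ruan and Yun [12] prove lower bounds for batched convex optimization by means of nested perturbations. Both zooming and nesting are used below. I also use the averaged form of the Robbins–Monro scheme due to Lai and Robbins [13], the median of means [14], and a comparison of scales in the spirit of Lepskii [15]. The test (1.4) reflects a question that arises only with infinitely many stages: whether a procedure that has fallen behind can ever catch up.

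Section 2 gives the algorithm and its strong convergence. Section 3 contains the basic order estimate. Asymptotic normality and its converse appear in Section 4, and comparisons are made in Section 5. The converse is proved in the appendix. Throughout, a prime denotes transposition, $|\cdot|$ is the Euclidean or operator norm, and $K$ is a positive constant that may change from line to line.

## 2. A Modified Algorithm

The following conditions will be used.

(A1) $f$ is continuous and $\theta$ is its only zero. Moreover $f(x)=F(x-\theta)+\delta(x)$, where $F$ is nonsingular and $\delta(x)=O(|x-\theta|^\beta)$ as $x\to\theta$.

(A2) $\{\xi_n\}$ is strictly stationary, $E|\sum_{k\le n}\xi_k|^2\le Kn$, and $n^{-1/2}\sum_{k\le n}\xi_k\Rightarrow N(0,\bar S)$.

(A3) $\omega:[1,\infty)\to[1,\infty)$ is nondecreasing and unbounded, and $b_n\ge c(n\omega(n))^{1/\beta}$ for some $c>0$ and all large $n$.

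(A4) If $\kappa>0$, the integral in (1.4) diverges and $\log\omega(t)/\log\log t\to\infty$.

**Remark.** The hypotheses of Theorem 4.2 in [1] imply (A1) and (A2). For the noise, see [1, Lemma 4.3] and [16, Theorem 7.3.1].

Let $\kappa_1=\max\{\kappa,1/2\}<1$. In constructing and analysing the algorithm, replace $\omega(t)$ by $\min\{\omega(t),\exp((\log t)^{\kappa_1})\}$. This preserves (A3) and (A4). Only the divergence needs comment: if the second term is the minimum at arbitrarily large points $t$, the integrals over the corresponding intervals $[t,t^2]$ stay away from zero.

Block $i$ consists of the times $2^i<k\le2^{i+1}$. Define

$$\varepsilon_i=\omega(2^i)^{-1/(8\beta)},\qquad s_i=\varepsilon_i2^i,\qquad \pi(i)=\lfloor i/\beta+4\log_2(1/\varepsilon_i)\rfloor .$$

Then $\varepsilon_i\downarrow0$ and $\log(1/\varepsilon_i)=O(i^{\kappa_1})$. For large $i$ and all $k$ in block $i$,

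$$\frac i\beta\le\pi(i)\le\frac i\beta+Ki^{\kappa_1}<i,\qquad 2^{\pi(i)+1}\le b_k,\qquad s_{\pi(i)}^{-1/2}\le\varepsilon_i2^{-i/(2\beta)}. \tag{2.1}$$

The last two inequalities follow from $b_k\ge c2^{i/\beta}\varepsilon_i^{-8}$ and $s_{\pi(i)}\ge\frac12 2^{i/\beta}\varepsilon_i^{-3}$.

Put $\sigma=1/(6\beta+3L)$ and fix a power of two $J\ge4/(\sigma\gamma)$. Each block produces a point $z_i$ with $|z_i|\le i$, a scale $h_i\in(0,1]$, and a matrix $\Gamma_i$. Choose $i_0$ so large that (2.1) and the deterministic requirements in Steps 1 and 2 hold for $i\ge i_0$. For $i<i_0$ set $(z_i,h_i,\Gamma_i)=(0,1,0)$, and let $x_k=0$ for $k\le2^{i_0}$. Block $i\ge i_0$ starts from $(z,h)=(z_{\pi(i)},h_{\pi(i)})$.

*Step 1 (grids).* Let

$$R_m=2^m\max\{h,s_i^{-1/(2\beta)}\},\qquad w_m=\Big(\frac{(m+1)^2R_m^L}{s_i}\Big)^{1/(2\beta+L)},\qquad 0\le m\le M, \tag{2.2}$$

where $M$ is the first level with $R_M\ge2i$. For large $i$ we have $R_M<4i$ and $M<i$. Since $R_m^{2\beta}s_i\ge4^m\ge(m+1)^2$ and $s_i=2^{i-o(i)}$,

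$$s_i^{-1/(2\beta)}\le w_m\le\min\{R_m,2^{-\sigma i}\}. \tag{2.3}$$

The grid $G_m$ consists of the points $z+w_mv$ with $v\in\mathbb Z^L$ and $|v|_\infty\le R_m/w_m+2$. Those with $|v|_\infty\le R_m/w_m+1$ are called inner points.

*Step 2 (schedule).* Cut the block into $J$ consecutive *sweeps* of equal length. In every sweep, and for every $m$, each point of $G_m$ is measured $\nu_m=\lceil w_m^{-2\beta}\rceil$ times. Since

$$\sum_m\nu_m\,\#G_m\le2\cdot7^L\sum_mR_m^Lw_m^{-2\beta-L}\le4\cdot7^Ls_i,$$

this takes at most $N_i=\lfloor4\cdot7^Ls_i\rfloor$ measurements per sweep, and $N_i\le2^i/J$ for large $i$.

Put the times of each sweep in uniformly random order, independently of the noise and of the other sweeps. The first $N_i$ positions are *search times*. They are assigned to the required measurements by a fixed rule, and any left over are used at $z$ and ignored. All other times of the block are *working times*, at which $x_k=z$.

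*Step 3 (Newton steps).* For $y\in G_m$, average its $\nu_m$ measurements within each sweep. Let $\hat f_m(y)$ be the coordinatewise median, that is, the $(J/2)$th smallest value, of these $J$ averages. Let $y_m$ minimize $|\hat f_m(y)|+w_m|y|$ over the inner points, with ties broken lexicographically. Let $\hat F_m$ have columns

$$\big(\hat f_m(y_m+w_me_l)-\hat f_m(y_m)\big)/w_m,\qquad 1\le l\le L,$$

where $e_l$ are the coordinate vectors. Put $\zeta_m=y_m-\hat F_m^{-1}\hat f_m(y_m)$, reading the inverse of a singular matrix as $0$.

*Step 4 (choice of level).* Let $m^*$ be the largest $m\ge1$ with $|\zeta_m-z|>R_m/4$, or $0$ if there is none. Set

$$z_i=\zeta_{m^*}1_{\{|\zeta_{m^*}|\le i\}},\qquad h_i=w_{m^*}^\beta,\qquad\Gamma_i=\hat F_{m^*}^{-1}.$$

It remains to define the estimate. For $n$ in block $p$, let $D_p=\lfloor\log_2(1/\varepsilon_{\lceil p/2\rceil})\rfloor$, and let $\mathcal W_n$ be the set of working times in $(2^{p-D_p},n]$. Writing $i(k)$ for the block containing $k$, define

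$$X_n=\frac1{\#\mathcal W_n}\sum_{k\in\mathcal W_n}\big(x_k-\Gamma_{i(k)-1}Y_k\big), \tag{2.4}$$

with $X_n=0$ if $\mathcal W_n$ is empty. The procedure is admissible by (2.1). Since $D_p\to\infty$, $D_p=o(p)$ and $\varepsilon_i\to0$, we have $\#\mathcal W_n/n\to1$.

**Theorem 2.1.** *Under* (A1)–(A3), *$z_i\to\theta$, $\Gamma_i\to F^{-1}$ and $X_n\to\theta$ a.s.*

Two lemmas are needed. Let $E_i$ be the event that, in block $i$,

$$|\hat f_m(y)-f(y)|\le w_m^{1+\gamma/2}\quad\text{for all } m\le M\text{ and }y\in G_m .$$

**Lemma 2.2.** *With probability one, $E_i$ occurs for all large $i$.*

*Proof.* Let $\bar\xi_{it}$ be the average noise over sweep $t$ of block $i$, and put $T_i=2^{i/2}\max_t|\bar\xi_{it}|$. By (A2), $ET_i^2\le K$. Hence $T_i\le i$ for all large $i$, a.s.

Let $Q$ be the supremum, over all sweeps of all blocks, of the average of $|\xi_k|^2$ over the sweep. By the ergodic theorem,

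$$Q\le2J\sup_n n^{-1}\sum_{k\le n}|\xi_k|^2<\infty\quad\text{a.s.}$$

Let $\mathcal G_i$ be generated by the whole noise sequence and by the random orderings of the blocks before $i$. The grids of block $i$ are $\mathcal G_i$-measurable. Denote by $\bar\xi_t(m,y)$ the average noise in the measurements of $y\in G_m$ made in sweep $t$. Given $\mathcal G_i$, this is the mean of a sample of size $\nu_m$ drawn without replacement from the sweep. These means are therefore conditionally independent for different $t$, and

$$E\big(|\bar\xi_t(m,y)-\bar\xi_{it}|^2\mid\mathcal G_i\big)\le Q/\nu_m\le Qw_m^{2\beta}. \tag{2.5}$$

Fix $A>0$ and consider the event $\{Q\le A,\ T_i\le i\}\in\mathcal G_i$. On it, (2.3) gives $|\bar\xi_{it}|\le iw_m^\beta\le w_m^{1+\gamma/2}/(2\sqrt L)$ for large $i$. By Chebyshev's inequality,

$$P\big(|\bar\xi_t(m,y)|>w_m^{1+\gamma/2}/\sqrt L\mid\mathcal G_i\big)\le4LAw_m^\gamma\le4LA\,2^{-\sigma\gamma i}.$$

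If $E_i$ fails, then for one of at most $2^i$ pairs $(m,y)$ this happens in at least $J/2$ sweeps. Thus

$$P(E_i^c,\ Q\le A,\ T_i\le i)\le2^{i+J}(4LA\,2^{-\sigma\gamma i})^{J/2}\le K2^{-i}.$$

Apply the Borel–Cantelli lemma and let $A\to\infty$. ∎

**Lemma 2.3.** *There are constants $c_0,K$ such that the following holds on $E_i$, for all $i$ beyond a nonrandom index. Put*

$$\Delta_m=\max\{|\hat f_m(y)-f(y)|:\ y\in G_m,\ |y-\theta|\le c_0w_m\}.$$

*Then*

$$m^*=0\quad\text{or}\quad|z-\theta|\le R_{m^*}\le8|z-\theta|, \tag{2.6}$$

$$|z_i-\theta|+w_{m^*}|\Gamma_i-F^{-1}|\le K(h_i+\Delta_{m^*}). \tag{2.7}$$

*Proof.* Consider a level with $|z-\theta|\le R_m$, and write $w=w_m$. Some inner point is within $\sqrt Lw/2$ of $\theta$, and the criterion of Step 3 is at most $Kw$ there. Therefore $|y_m|\le K$ and $|f(y_m)|\le Kw$. On any fixed ball, (A1) gives $|x-\theta|\le K|f(x)|$. Hence $y_m$ and all the points $y_m+we_l$ lie within $c_0w$ of $\theta$, for a suitable $c_0$.

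At these points, $\hat f_m(y)=F(y-\theta)+O(w^\beta+\Delta_m)$. Consequently

$$|\hat F_m-F|\le K(w^\beta+\Delta_m)/w\le Kw^{\gamma/2},$$

and $\hat F_m$ has a bounded inverse for large $i$. The identity

$$\zeta_m-\theta=\hat F_m^{-1}\big[(\hat F_m-F)(y_m-\theta)+F(y_m-\theta)-\hat f_m(y_m)\big]$$

now gives, for large $i$,

$$|\zeta_m-\theta|+w|\hat F_m^{-1}-F^{-1}|\le K(w^\beta+\Delta_m)\le w/8\le R_m/8. \tag{2.8}$$

For large $i$ we have $|z-\theta|\le i+|\theta|\le R_M$. If $m>m^*$ and $|z-\theta|\le R_m$, then (2.8) yields $|z-\theta|\le3R_m/8\le R_{m-1}$. By downward induction, $|z-\theta|\le R_{m^*}$. So (2.8) holds at level $m^*$, the truncation in Step 4 is inactive, and (2.7) follows. If $m^*\ge1$, then $|z-\theta|\ge R_{m^*}/4-R_{m^*}/8$, which proves (2.6). ∎

*Proof of Theorem* 2.1. On $E_i$ the right side of (2.7) is at most $Kw_{m^*}^{1+\gamma/2}$. The first two assertions follow from (2.3) and Lemma 2.2.

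Since $n^{-1}\sum_{k\le n}|\xi_k|^2$ is a.s. bounded, (2.4) then gives

$$X_n-\theta=-F^{-1}n^{-1}\sum_{k\in\mathcal W_n}\xi_k+o(1)\quad\text{a.s.}$$

By the Cauchy–Schwarz inequality, the $o(n)$ times in $[1,n]\setminus\mathcal W_n$ contribute $o(n)$ to $\sum_{k\le n}\xi_k$. Finally, $n^{-1}\sum_{k\le n}\xi_k$ converges a.s. by the ergodic theorem, and its limit is $0$ by (A2). ∎

## 3. An Order Estimate

We next show that the design points and gain matrices used in (2.4) are accurate enough to make the bias negligible. Let $B_i$ be the event

$$|z_{\pi(i)}-\theta|\le\varepsilon_i^{7/8}2^{-i/(2\beta)},\qquad|\Gamma_{i-1}-F^{-1}|\le\varepsilon_i^{-5/8}2^{-i\gamma/(2\beta)}. \tag{3.1}$$

**Theorem 3.1.** *Under* (A1)–(A4), *the probability that $B_i$ holds for all $p-D_p\le i\le p$ tends to $1$ as $p\to\infty$.*

**Remark.** For $\kappa>0$ the integral test will be used through the series

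$$\Phi(\tau)=\sum_{l\ge1}q^{-l}\log\omega(e^{\tau\beta^l}). \tag{3.2}$$

Substitute $y=\log t$ in (1.4), split the integral at the points $\tau\beta^l$, and use monotonicity and $\beta^\kappa=q$. If the integral diverges, this gives $\Phi(\tau)=\infty$ for every $\tau>0$. If it converges, it gives $\Phi(\tau)\le K\tau^\kappa$ for all $\tau\ge1$.

*Proof of Theorem* 3.1. The levels allowed by (2.6) form a $\mathcal G_i$-measurable set of at most five elements. Define

$$Z_i=1+\max w_m^{-\beta}|\bar\xi_t(m,y)-\bar\xi_{it}|.$$

The maximum is over these levels $m$, all sweeps $t$, and all $y\in G_m$ with $|y-\theta|\le c_0w_m$; an empty maximum is $0$. The number of terms is bounded, so (2.5) gives

$$E(Z_i^2\mid\mathcal G_i)\le K(1+Q). \tag{3.3}$$

For a large integer $A$, let $\Omega_A$ be the event that $Q\le A$ and that, for every $i\ge A$, $E_i$ occurs and $Z_i,T_i\le i$. Lemma 2.2, (3.3) and the Borel–Cantelli lemma show that $P(\Omega_A)\to1$ as $A\to\infty$. Fix $A$; constants may now depend on it. Put

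$$u_i=h_i\sqrt{s_i},\qquad H_i=Z_i+T_i/u_i,\qquad W_i=u_iH_i.$$

By (2.3), $1\le u_i\le2^{i/2}$. On $\Omega_A$, for $i\ge A$,

$$\Delta_{m^*}\le\sqrt L\,(Z_ih_i+T_i2^{-i/2})\le\sqrt L\,h_iH_i .$$

Hence (2.7) gives

$$|z_i-\theta|\le Kh_iH_i=KW_is_i^{-1/2},\qquad|\Gamma_i-F^{-1}|\le Kh_i^{\gamma/\beta}H_i\le KW_is_i^{-\gamma/(2\beta)}. \tag{3.4}$$

Recall (2.1) and note that $s_{i-1}\ge\varepsilon_i2^{i-1}$. For large $i$, it follows that $B_i$ holds on $\Omega_A$ whenever

$$K\max\{W_{\pi(i)},W_{i-1}\}\le\varepsilon_i^{-1/8}. \tag{3.5}$$

We shall prove that, for large $i$,

$$P(\Omega_A\cap B_i^c)\le K\varepsilon_i^{1/8}. \tag{3.6}$$

The sum of these bounds over $p-D_p\le i\le p$ is at most $K(D_p+1)\varepsilon_{\lceil p/2\rceil}^{1/8}$, which tends to $0$. The theorem then follows on letting $A\to\infty$.

Write $\pi=\pi(i)$ and suppose $\pi\ge A$. By (2.2),

$$u_i=(m^*+1)^{2\beta/(2\beta+L)}\big(R_{m^*}s_i^{1/(2\beta)}\big)^q\le2^{(1+q)m^*}\big(R_0s_i^{1/(2\beta)}\big)^q.$$

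By (2.1), $R_0s_i^{1/(2\beta)}\le\max\{1,\varepsilon_iu_\pi\}$. On $\Omega_A$, (2.6), (3.4) and $R_0\ge h_\pi$ give $2^{m^*}\le KH_\pi$. Therefore

$$u_i\le KH_\pi^{1+q}\max\{1,\varepsilon_iu_\pi\}^q\quad\text{on }\Omega_A. \tag{3.7}$$

*Case 1: $q\le1$.* Since $u_\pi\ge1$, (3.7) implies

$$u_i\le K_1\{Z_\pi^2(1+\varepsilon_iu_\pi)+T_\pi^2\}.$$

Set $\bar u_i=2^{i/2}$ for the finitely many $i$ with $\pi(i)<A$, and otherwise set

$$\bar u_i=K_1\{Z_\pi^2(1+\varepsilon_i\bar u_\pi)+T_\pi^2\}.$$

By induction, $\bar u_i$ is $\mathcal G_i$-measurable and $u_i\le\bar u_i$ on $\Omega_A$.

Let $\mu_i=E(\bar u_i;Q\le A)$. Conditioning on $\mathcal G_\pi$ and using (3.3), we get $\mu_i\le K(1+\varepsilon_i\mu_\pi)$. As $\varepsilon_i\to0$ and $\pi(i)<i$, the sequence $\mu_i$ is bounded. A second use of (3.3) gives

$$E(W_i;\Omega_A)\le E(\bar u_iZ_i+T_i;\ Q\le A)\le K.$$

Now (3.6) follows from (3.5) and Markov's inequality.

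*Case 2: $q>1$.* Work on $\Omega_A$, and put $v_i=\log u_i\in[0,i]$ and $\alpha_i=\log(1/\varepsilon_i)$. Since $H_\pi\le2i$, (3.7) gives

$$v_i\le q(v_\pi-\alpha_i)^++K_2\log i. \tag{3.8}$$

By (A4), $\alpha_i/\log i\to\infty$. Choose $A'$ such that $A\le\pi(i)\le i/\sqrt\beta$ and $\alpha_i\ge2K_2\log i$ for all $i\ge A'$.

Call $i$ exceptional if $v_i>K_2\log i$. If $i\ge A'$ is exceptional, (3.8) forces $v_\pi>\alpha_i$. Then $\pi(i)$ is exceptional too, and

$$v_i\le qv_\pi-\alpha_i/2.$$

Follow the predecessors of such an $i$ to obtain $j_0<A'\le j_1<\dots<j_d=i$, with $j_{l-1}=\pi(j_l)$. Iteration gives

$$0\le q^{-d}v_i\le A'-\frac12\sum_{l=1}^dq^{-l}\alpha_{j_l}. \tag{3.9}$$

We have $j_l\ge\beta^{l/2}$, and $\beta j_{l-1}\le j_l(1+Kj_l^{\kappa_1-1})$ by (2.1). The product $\prod_l(1+K\beta^{l(\kappa_1-1)/2})$ converges. Hence $j_l\ge c_1\beta^l$, with $c_1>0$ independent of $i$.

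The sum in (3.9) is thus at least $1/(8\beta)$ times the $d$th partial sum of the divergent series $\Phi(c_1\log2)$. So $d$ has a nonrandom bound, and so does $i\le\beta^dA'$. Beyond a nonrandom index, therefore, no $i$ is exceptional and $W_i\le2i^{K_2+1}$. Since $\alpha_i/\log i\to\infty$, (3.5) holds on all of $\Omega_A$ for large $i$. This proves (3.6). ∎

## 4. Asymptotic Distribution

The order estimate reduces the error of the algorithm to an average of the noise.

**Lemma 4.1.** *Under* (A1)–(A4),

$$\sqrt n(X_n-\theta)=-F^{-1}\frac1{\sqrt n}\sum_{k=1}^n\xi_k+o_P(1). \tag{4.1}$$

*Proof.* Let $n$ lie in block $p$. By Theorem 3.1, we may assume that $B_i$ holds for $p-D_p\le i\le p$. At a working time $k$ of such a block, $x_k=z_{\pi(i)}$ and

$$x_k-\Gamma_{i-1}Y_k-\theta=(F^{-1}-\Gamma_{i-1})F(x_k-\theta)-\Gamma_{i-1}\delta(x_k)-\Gamma_{i-1}\xi_k.$$

By (3.1) and (A1), the first two terms are bounded by $K\varepsilon_i^{1/4}2^{-i/2}$. Their sum over $\mathcal W_n$ is at most $K\varepsilon_{p-D_p}^{1/4}\sqrt n=o(\sqrt n)$.

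The sum of $\xi_k1_{\{k\le n\}}$ over the search times of one sweep is a sample sum of size $N_i$. Conditioning on the noise and using (A2), its mean square is at most

$$K(N_i2^{-i})^22^i+N_iE|\xi_1|^2\le K\varepsilon_i2^i.$$

Let $\Xi_i$ be the sum of $\xi_k$ over the part of $\mathcal W_n$ in block $i$. The last bound and (A2) give $\|\Xi_i\|_{L^2}\le K2^{i/2}$ and

$$\Big\|\sum_i\Xi_i-\sum_{k\le n}\xi_k\Big\|_{L^2}\le K2^{(p-D_p)/2}+K\varepsilon_{p-D_p}^{1/2}2^{p/2}=o(\sqrt n).$$

In particular $\sum_i|\Xi_i|=O_P(\sqrt n)$, so $\sum_i(\Gamma_{i-1}-F^{-1})\Xi_i=o_P(\sqrt n)$ by Theorem 2.1. Since $\#\mathcal W_n/n\to1$, (4.1) follows. ∎

Lemma 4.1 and (A2) give the limit theorem.

**Theorem 4.2.** *Under* (A1)–(A4), *the estimate* (2.4) *satisfies*

$$\sqrt n(X_n-\theta)\Rightarrow N(0,\Sigma_*),\qquad\Sigma_*=F^{-1}\bar S(F^{-1})'. \tag{4.2}$$

The converse applies to every admissible procedure, and the function it produces does not depend on $n$. Its proof is in the appendix.

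**Theorem 4.3.** *Let $\omega\ge1$ be nondecreasing, let $b_n\le K(n\omega(n))^{1/\beta}$, and suppose that* (1.4) *fails. Let the $\xi_n$ be independent $N(0,I)$ vectors. For every admissible procedure, every $B>0$ and every $\eta\in(0,1/3)$, there is an $f$ satisfying* (A1), *with $F=-I$ and $(x-\theta)'f(x)\le-\frac34|x-\theta|^2$ for all $x$, such that*

$$\liminf_{n\to\infty}P\big(\sqrt n|X_n-\theta|\le B\big)\le3\eta. \tag{4.3}$$

*If $\kappa>0$, then $f$ can be chosen so that $\sqrt n(X_n-\theta)$ is not tight.*

**Corollary 4.4.** *Let $b_n\asymp(n\omega(n))^{1/\beta}$, where $\omega\ge1$ is nondecreasing. If $\kappa>0$, assume that $\log\omega(t)/\log\log t$ has a limit in $[0,\infty]$. An admissible procedure satisfying* (4.2) *for all problems obeying* (A1) *and* (A2) *exists if and only if* (1.4) *holds.*

*Proof.* If $\kappa>0$ and the limit is finite, the integral in (1.4) converges. Thus (1.4) implies (A3) and (A4), and Theorem 4.2 applies. If (1.4) fails, (4.3) with large $B$ and small $\eta$ excludes the limit $N(0,I)$. ∎

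## 5. Further Discussions

Theorem 4.2 covers every delay sequence with $n-r_n\ge n^a$ for some $a>1/(1+\gamma)$ and all large $n$. Constant delays are included, as are delays $r_n\sim\rho n$ with $\rho<1$.

Near the boundary the dimension matters, because $\kappa\le0$ exactly when $L\le2+2/\gamma$. Take $\gamma=1$, for which the expansion in (A1) holds whenever $f$ is twice continuously differentiable near $\theta$. Corollary 4.4 then gives the following.

- For $L\le4$, the optimal limit is attainable if and only if $b_n/\sqrt n\to\infty$, however slowly.
- For $L\ge5$, no sequence $b_n\asymp\sqrt n(\log n)^a$ suffices. If $b_n\asymp\sqrt n\exp((\log n)^a)$ with $0<a<1$, the limit is attainable if and only if $a\ge\log_2\frac{2L}{L+4}$.

Inequality (3.7) explains the difference. One passage through the pipe line raises the normalized error to the power $q$. For $q\le1$ any unbounded $\omega$ removes an initial deficit. For $q>1$ the deficit compounds, and the series (3.2) decides whether it can be removed.

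The covariance also compares favourably with that of [1]. When $C=I/2+F$ is stable, the limit covariance $\Sigma$ in [1] solves $C\Sigma+\Sigma C'=-\bar S$. Hence

$$C(\Sigma-\Sigma_*)+(\Sigma-\Sigma_*)C'=-(I+F^{-1})\bar S(I+F^{-1})',$$

which gives the familiar inequality $\Sigma\ge\Sigma_*$.

Some change of algorithm is unavoidable once $r_n/n\to1$. The next argument counts polynomial degrees, in the spirit of the lower bound in [4].

**Proposition 5.1.** *Let $L=1$, $f(x)=-\lambda(x-\theta)$ and $b_n=o(n)$, and let the noise be independent standard normal. Use* (1.2) *with nonrandom gains and a nonrandom $X_0\ne\theta$, none depending on $\lambda$. Then $\sqrt n(X_n-\theta)$ is not tight for almost every $\lambda\in[1,2]$. The same holds for averages of the iterates with nonrandom weights not depending on $\lambda$.*

*Proof.* The error is Gaussian with mean $(X_0-\theta)P_n(\lambda)$, where $P_n$ is a polynomial and $P_n(0)=1$. Let $d_n$ be the largest degree among $P_0,\dots,P_n$. For each $\rho\in(0,1)$, the recursion gives $d_n\le1+d_{\lfloor\rho n\rfloor}$ for large $n$. Hence $d_n=o(\log n)$.

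Tightness on a set of positive measure would give $\sup_n\sqrt n|P_n|\le K$ on a set $E\subset[1,2]$ of measure $\mu>0$. The Remez inequality [17] states that $\sup_{[0,2]}|P|\le(8/\mu)^d\sup_E|P|$ for polynomials of degree at most $d$. Thus $1\le Kn^{-1/2}(8/\mu)^{d_n}\to0$, a contradiction. Averaging preserves both the degree bound and the value at $0$. ∎

The results are asymptotic in a fixed dimension, and no practical efficiency is claimed: the cost of the grids is exponential in $L$. Adaptation to an unknown $\gamma$ is left open. So is the exact criterion when $\kappa>0$ and $\log\omega(t)/\log\log t$ has no limit.

## Appendix

*Proof of Theorem* 4.3. The function $f$ is drawn at random. In this appendix, $h_j$ $(j\ge0)$ and $w_j$ $(j\ge1)$ are positive nonrandom numbers satisfying

$$h_j\le h_{j-1}/2,\qquad32h_j\le w_j,\qquad w_{j+1}\le w_j\quad(j\ge1),\qquad\sup_{j\ge1}h_jw_j^{-\beta}<\infty. \tag{a.1}$$

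Let $\theta_j$ be uniform on the ball of radius $h_j$ about $0$. These vectors are independent of one another and of $(U,\xi)$. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Put $\psi_0=1$ and

$$\psi_j(x)=\psi\Big(\frac{x-\sum_{l<j}\theta_l}{w_j}\Big),\qquad f(x)=-x+\sum_{j\ge0}\theta_j\psi_j(x),\qquad\theta=\sum_{j\ge0}\theta_j .$$

The series converges uniformly, so $f$ is continuous. Since $|\sum_{l\ge j}\theta_l|\le2h_j$, for $j\ge1$ we have $\psi_j(x)=1$ when $|x-\theta|\le w_j/4$, and $\psi_j(x)=0$ when $|x-\theta|\ge2w_j$.

Write $f(x)=-(x-\theta)+\delta(x)$, so that $\delta=-\sum_{j\ge1}\theta_j(1-\psi_j)$. If $j$ is the first index with $w_j<4|x-\theta|$, then

$$|\delta(x)|\le2h_j\le\min\{|x-\theta|/4,\ K|x-\theta|^\beta\}.$$

If there is no such index, then $\delta(x)=0$. Every realization of $f$ therefore has the structural properties stated in the theorem. Let $\mathbf P$ be the joint law of $\{\theta_j\}$, $U$ and the measurements.

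**Lemma A.1.** *Let $0\le a<d$, and let $t_a<\dots<t_d$ be positive integers such that $b_k\le t_{j-1}$ whenever $k\le t_j$ and $a<j\le d$. Then, for $\rho>0$,*

$$\mathbf P(|X_{t_d}-\theta|\le\rho)\le(\rho/h_d)^L+\sqrt\Lambda,\qquad\Lambda=t_ah_a^2+\sum_{j=a+1}^dt_jh_j^2\Big(\frac{2w_j}{h_{j-1}}\Big)^L.$$

*Proof.* Let group $a$ consist of the times $k\le t_a$, and let group $j>a$ consist of the times $t_{j-1}<k\le t_j$. Define a second law $\tilde{\mathbf P}$ by running the same procedure, with $f$ replaced in group $j$ by

$$f^{(j)}(x)=-x+\sum_{l<j}\theta_l\psi_l(x).$$

Under $\tilde{\mathbf P}$, the measurements up to time $t_j$ are functions of $U$, $\xi$ and $\theta_0,\dots,\theta_{j-1}$.

For $k$ in group $j>a$, the point $x_k$ consequently does not involve $\theta_{j-1}$. Given $U$, $\xi$ and all the other $\theta_l$, the root is uniform on a ball of radius $h_{j-1}$. Hence

$$\tilde{\mathbf P}(|x_k-\theta|\le2w_j)\le(2w_j/h_{j-1})^L.$$

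In the same way, $X_{t_d}$ does not involve $\theta_d$, and so $\tilde{\mathbf P}(|X_{t_d}-\theta|\le\rho)\le(\rho/h_d)^L$.

The difference $f-f^{(j)}$ is bounded by $2h_j$. For $j\ge1$ it vanishes when $|x-\theta|\ge2w_j$. Let $j(k)$ be the group of $k$. By the chain rule, the relative entropy of $\tilde{\mathbf P}$ with respect to $\mathbf P$, for the variables $(\{\theta_j\},U,Y_1,\dots,Y_{t_d})$, equals

$$\frac12\sum_{k\le t_d}\tilde{\mathbf E}\,|f(x_k)-f^{(j(k))}(x_k)|^2\le2\Lambda.$$

By Pinsker's inequality, the total variation distance is at most $\sqrt\Lambda$. ∎

It remains to choose the scales.

*Case 1: $\kappa\le0$.* Failure of (1.4) means that $\omega$ is bounded, so $b_k\le C_0k^{1/\beta}$ for all $k$. Take integers $n_0<n_1<\cdots$ and, for $s\ge0$, put

$$t_{2s}=\lceil C_0n_s^{1/\beta}\rceil,\qquad h_{2s}=\eta t_{2s}^{-1/2},\qquad w_{2s}=h_{2s}^{1/\beta},$$

$$t_{2s+1}=n_s,\qquad h_{2s+1}=\frac B{\eta\sqrt{n_s}},\qquad w_{2s+1}=\frac{h_{2s}}2\Big(\frac{\eta^2}B\Big)^{2/L}.$$

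Then $w_{2s}\asymp n_s^{-1/(2\beta^2)}$, $h_{2s}\asymp w_{2s+1}\asymp n_s^{-1/(2\beta)}$ and $h_{2s+1}\asymp n_s^{-1/2}$. Thus (a.1) holds if $n_0$ is large and $n_s$ grows fast enough.

Lemma A.1 applies with $a=2s$, $d=2s+1$ and $\Lambda=2\eta^2$. It gives

$$\mathbf P(\sqrt{n_s}|X_{n_s}-\theta|\le B)\le\eta^L+\sqrt2\,\eta\le3\eta\quad\text{for all }s.$$

By Fatou's lemma, applied to the conditional probabilities given $\{\theta_j\}$, some realization of $f$ satisfies (4.3).

*Case 2: $\kappa>0$.* Failure of (1.4) now means that the integral converges. Multiplying $\omega$ by a constant, we may assume that $b_k\le(k\omega(k))^{1/\beta}$ for all $k$. Take a large integer $t_0=e^\tau$ and define

$$t_j=\big\lfloor t_{j-1}^\beta/\omega(t_{j-1}^\beta)\big\rfloor .$$

Then $b_k\le t_{j-1}$ for $k\le t_j$. Put

$$g_l=\frac1{2\beta}\log\big(2\omega(e^{\tau\beta^l})\big)+\frac2L\log\frac{2^l}\eta,\qquad V_j=\sum_{l>j}q^{j+1-l}g_l .$$

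By the remark on (3.2), $\sum_{l\ge1}q^{-l}g_l\le K\tau^\kappa$, with $K$ independent of $\tau\ge1$. Therefore

$$g_j+V_j\le K(\tau\beta^j)^\kappa,\qquad V_{j-1}=g_j+V_j/q,\qquad V_j\ge g_{j+1}\to\infty. \tag{a.2}$$

For large $\tau$, induction on $j$ and the inequality $q<\beta$ give

$$0\le\beta\log t_{j-1}-\log t_j\le\log\big(2\omega(e^{\tau\beta^j})\big),\qquad\tau-K\tau^\kappa\le\beta^{-j}\log t_j\le\tau. \tag{a.3}$$

In particular the $t_j$ increase. Choose

$$h_0=\eta t_0^{-1/2},\qquad h_j=e^{V_j}t_j^{-1/2},\qquad w_j=\frac{h_{j-1}}2\big(\eta2^{-j}e^{-V_j}\big)^{2/L}\quad(j\ge1).$$

Since $\kappa<1$, (a.2) and (a.3) show that, as $\tau\to\infty$,

$$\log h_j=-\tfrac12\tau\beta^j(1+o(1)),\qquad\log w_j=-\tfrac12\tau\beta^{j-1}(1+o(1)),$$

uniformly in $j$. Fix $\tau$ so large that the first three conditions in (a.1) hold. For the fourth, note that $1+2\beta/L=\beta/q$. Hence, for $j\ge2$,

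$$\log\frac{h_j}{(2w_j)^\beta}=\frac\beta qV_j-\beta V_{j-1}+\frac12\log\frac{t_{j-1}^\beta}{t_j}+\frac{2\beta}L\log\frac{2^j}\eta\le\beta\Big(\frac{V_j}q-V_{j-1}+g_j\Big)=0.$$

Lemma A.1 now applies with $a=0$ and any $d\ge1$, and $\Lambda\le\eta^2\sum_{j\ge0}4^{-j}\le2\eta^2$. It gives

$$\mathbf P\big(\sqrt{t_d}\,|X_{t_d}-\theta|\le e^{V_d/2}\big)\le e^{-LV_d/2}+\sqrt2\,\eta .$$

By Fatou's lemma, some realization of $f$ satisfies

$$\liminf_{d\to\infty}P\big(\sqrt{t_d}\,|X_{t_d}-\theta|\le e^{V_d/2}\big)\le\sqrt2\,\eta .$$

Since $V_d\to\infty$, this proves both (4.3) and the failure of tightness. ∎
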